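# The Minimax Limits of Leveraging Factored Action Spaces for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

When an action consists of $D$ sub-actions, off-policy evaluation (OPE) can require a number of trajectories exponential in $D$. A common remedy is to assume that the Q-function is additive over sub-actions. We determine what this assumption, and others like it, are worth. For every convex symmetric restriction on how the Q-function depends on the action, we characterise the minimax error of finite-state OPE within absolute constants, at every horizon $T$ and discount factor $\gamma$. A recursive importance sampling estimator with signed weights attains it. For interactions of order $K$ between sub-actions, we derive a sharp threshold for the number of trajectories. It is $(D/T)^{(1+o(1))KT}$ when $T\ll D$, and exponential in $D$ with an explicit exponent otherwise. For $\gamma=1$ and $T\gg D$, the exponent is the same as with no structure at all. The lower bounds hold with two states, known transitions and no shift in the state distribution. With binary sub-actions, the same threshold governs offline policy learning with a decomposed optimal Q-function.

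## 1 Introduction

OPE estimates the value of an untested policy from data logged under another policy. In healthcare, recommendation and multi-agent control, each decision combines many sub-actions, and most combinations never appear in the data. Evaluation must then rely on an assumption that links the observed combinations to the unobserved ones.

Rebello et al. (2023) proposed decomposed importance sampling (IS) estimators for this setting. They assume that transitions, rewards and policies all split into independent factors, and their estimators need the state abstractions and the reward decomposition. They identify this requirement as an obstacle to practical use. They also note that the main consequence of their assumptions, an additive Q-function, can hold without them. Additivity is the assumption behind factored Q-learning (Tang et al., 2022) and value decomposition (Sunehag et al., 2017). For a single decision, it reduces the sample size from exponential to linear in $D$. The basic question is whether it also makes *sequential* OPE tractable.

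In this paper, we answer this question for all convex symmetric forms of action structure. The intuition is as follows. Suppose that next-state values are uncertain by $\pm v$. Action-dependent transitions can then produce any action effect lying in the band $[-\gamma v,\gamma v]$, with no trace in the current reward. Only the part of an effect that leaves this band is informative. For an additive effect, that part can be confined to exponentially rare actions. We make four contributions:

- We characterise the minimax error for every such structure within absolute constants, and give an estimator that attains it (Theorem 1). General state-dependent policies are covered up to a factor of order $\sqrt T$ (Theorem 2).
- We show that, over long undiscounted horizons, linear structure helps only as far as *non-negative* weights can exploit it (Corollary 1).
- We find the exact sample complexity exponent for factored action spaces (Theorem 3). For example, take binary sub-actions, uniform logging, a deterministic evaluation policy, $\gamma=0.99$ and $T\gg D$. Additivity lowers the sample size from $2^D$ only to about $2^{0.95D}$.
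- We prove the same threshold for offline policy learning, and show that no other Markov logging policy improves it (Theorem 4).

## 2 Related Work

**Approaches to Off-Policy Evaluation.** For one-step problems, action structure is exploited by pseudo-inverse weights (Swaminathan et al., 2017), balancing weights (Kallus, 2018) and action embeddings (Saito & Joachims, 2022). Ma et al. (2022) characterise the minimax error for unstructured bandits. Donoho & Liu (1991) and Donoho (1994) showed that a modulus of continuity governs the estimation of linear functionals over convex classes. Theorem 1 is a sequential counterpart of their theory. It does not follow from their results, because a policy's value is not linear in the model and our class of models is not convex.

**Limits of Realisability.** R. Wang et al. (2021), Amortila et al. (2020) and Zanette (2021) proved that a linear Q-function can leave offline RL exponentially hard or even impossible. Our hard instances build on their idea of amplifying a small signal along the horizon. Those works choose the features to create hardness, whereas we obtain matching bounds for a prescribed class. The stabilising role of non-negative weights is due to Gordon (1995), and Zanette et al. (2019) bound error amplification by an $\ell_1$ norm. We show that this amplification is unavoidable for every estimator. The recent guarantees of Amortila et al. (2026) and Li & Jiang (2026) use coverage quantities that depend on the unknown dynamics. They do not determine the worst case for a given action structure.

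**Factored Actions in RL.** Tang et al. (2022) give sufficient conditions for an additive Q-function. J. Wang et al. (2021) show that fitted Q-iteration with additive values can diverge on off-policy data, which concerns one algorithm. Zhan et al. (2025) obtain offline guarantees for rewards of low interaction order, assuming decoupled transitions. Our weights use extrapolation from Chebyshev nodes (Rivlin & Shapiro, 1961; Hoel & Levine, 1964). Cortez et al. (2022) use polynomial interpolation between product designs for one-step network experiments.

## 3 Preliminaries

**Markov Decision Processes.** An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a horizon $T$ and a discount factor $\gamma\in(0,1]$. The law of $(r_t,s_{t+1})$ given $(s_t,a_t)$ may depend on $t$, and $|r_t|\le1$. We write $Q_t$ and $V_t$ for the value functions of the evaluation policy $\pi_e$, with $V_{T+1}=0$.

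**Off-Policy Evaluation.** We observe $N$ independent trajectories of a behaviour policy $\pi_b$. Both policies are known. The minimax error is

$$\mathcal R(N)=\inf_{\hat V}\ \sup_{\text{MDP}}\ \max_{s}\ \Big(\mathbb E\big[(\hat V(s)-V_1(s))^2\big]\Big)^{1/2},$$

where the supremum is over all MDPs and initial distributions that satisfy the assumptions below.

**Factored Action Spaces in MDPs.** For $\mathcal A=\mathcal A_0^D$, write $a=(a^1,\dots,a^D)$. Let $\mathcal L_K$ be the span of the functions that depend on at most $K$ sub-actions, and let $\mathcal Q_K=\mathcal L_K\cap[-1,1]^{\mathcal A}$. Additivity is the case $K=1$.

**Assumption 1** (Action Structure). For all $t$ and $s$, the function $Q_t(s,\cdot)$ lies in a known closed convex set $\mathcal Q\subseteq[-1,1]^{\mathcal A}$ with $\mathcal Q=-\mathcal Q$.

Examples include $\mathcal Q_K$, approximately additive functions, functions of an action embedding, and Lipschitz functions.

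**Assumption 2** (State Coverage). Under $\pi_b$, every state has probability at least $d_{\min}\in(0,1/2]$ at every step. We write $n=Nd_{\min}$.

This assumption isolates the difficulty caused by the actions.

**Assumption 3** (Fixed Policy Pair). The action distributions $\pi_b(\cdot|s)=\pi_b$ and $\pi_e(\cdot|s)=\pi_e$ are the same at every state and step.

Actions may be relabelled separately at each $(t,s)$ by any permutation that preserves $\mathcal Q$. For $\mathcal Q_K$, Assumption 3 therefore covers uniform logging with an *arbitrary* deterministic evaluation policy. Theorem 2 removes the assumption.

For a distribution $\nu$ and a function $q$, write $\nu(q)=\sum_a\nu(a)q(a)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under $\pi_b$, and $x_+=\max(x,0)$. We do not assume that $\pi_b$ has full support unless stated.

## 4 Method

We replace the ratio $\pi_e/\pi_b$ by a weight that may be negative and may change with time.

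**Definition 1** (Signed IS Estimator). Fix $w_1,\dots,w_T:\mathcal A\to\mathbb R$ and let $M=\lceil n/2\rceil$. Let $(a_i,r_i,s_i')_{i\le M}$ be the first $M$ logged transitions from state $s$ at step $t$. Set $\hat V_{T+1}=0$ and

$$\hat V_t(s)=\frac1M\sum_{i=1}^M w_t(a_i)\big(r_i+\gamma\hat V_{t+1}(s_i')\big).$$

Output $\hat V_1$, or output $0$ if some $(t,s)$ has fewer than $M$ visits.

The one-step bias of a weight is $b(w)=\max_{q\in\mathcal Q}|\pi_e(q)-\pi_b(wq)|$. The next quantity describes the hardest instances.

**Definition 2** (Sequential Modulus). A sequence $q_1,\dots,q_T\in\mathcal Q$ is *admissible* if $v_t:=\pi_e(q_t)\ge0$ for all $t$. With $v_{T+1}=0$, its *cost* is

$$\sum_{t=1}^T\big\|(|q_t|-\gamma v_{t+1})_+\big\|_2^2 .$$

Let $\omega(n)$ be the largest $v_1$ among admissible sequences of cost at most $1/n$.

Rescaling a sequence shows that

$$\omega(n/x)\le\sqrt x\,\omega(n)\qquad\text{for }x\ge1. \tag{1}$$

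**Theorem 1.** *Under Assumptions 1–3, if $n\ge16\log(T/d_{\min})$, then*

$$\tfrac18\,\omega(n)\ \le\ \mathcal R(N)\ \le\ 9\,\omega(n).$$

*The upper bound is attained by a signed IS estimator. The lower bound holds for every $N$, even when the transitions are known. Moreover,*

$$\omega(n)=\inf_{w_1,\dots,w_T}\Bigg\{\sum_{t=1}^T m_t\,b(w_t)+\Big(\frac1n\sum_{t=1}^T m_t^2\|w_t\|_2^2\Big)^{1/2}\Bigg\},\qquad m_t=\prod_{j<t}\gamma\|w_j\|_1. \tag{2}$$

*Proof Sketch.* Eq. (2) follows from convex duality. A weight passes later errors backwards with gain $\gamma\|w\|_1$, which leads to the upper bound. For the lower bound, we put the part of $q_t$ inside the band into the transitions and the rest into the rewards. The full proof is in Appendices A and B.

For state-dependent policies, let $\mathcal P$ be a finite set of pairs of action distributions. Define $\omega_{\mathcal P}$ as in Definition 2, also maximising over a choice of pair in $\mathcal P$ at each step. Define $\mathcal R_{\mathcal P}$ as the worst minimax error over known policies whose pair at every $(t,s)$ lies in $\mathcal P$.

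**Theorem 2.** *Under Assumptions 1 and 2, if $n\ge16\log(T/d_{\min})$, then*

$$\tfrac18\,\omega_{\mathcal P}(n)\le\mathcal R_{\mathcal P}(N)\le4\sqrt T\,\omega_{\mathcal P}(n).$$

*Proof Sketch.* We give every step the same share of the cost and choose a separate weight at each state. The full proof is in Appendix B.

For a linear space $\mathcal L$ containing the constants, call $w$ *exact* if $\pi_b(wq)=\pi_e(q)$ for all $q\in\mathcal L$. An exact weight has $\|w\|_1\ge1$, with equality only when it is non-negative on the support of $\pi_b$. Over long horizons this distinction is decisive.

**Corollary 1.** *Let $\gamma=1$, let $\pi_b$ have full support, and let $\mathcal Q=\mathcal L\cap[-1,1]^{\mathcal A}$. Put $C_+=\min\{\|w\|_2^2: w\ge0\text{ is exact}\}$. There is $T_0=T_0(\mathcal L,\pi_b,\pi_e)$ such that, for all $T\ge T_0$ and all $n$,*

$$\tfrac12\min\big\{1,\sqrt{TC_+/n}\big\}\le\omega(n)\le\min\big\{1,\sqrt{TC_+/n}\big\}.$$

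The proof is in Appendix C. The marginal ratio of an action embedding is non-negative, so its benefit survives at every horizon.

Additivity behaves differently. If $\pi_e$ is deterministic and $w\ge0$ is exact for $\mathcal L_1$, then $w\pi_b$ is a distribution with the same marginals as $\pi_e$. Hence it equals $\pi_e$. At long horizons the minimax error is therefore the same, up to absolute constants, as with no structure.

## 5 Setup

**MDP-1.** Fix an admissible sequence and $|\theta|\le1/4$. Let $g_t$ be $q_t$ clipped to $[-\gamma v_{t+1},\gamma v_{t+1}]$, and let $e_t=q_t-g_t$. The cost of the sequence is then $\sum_t\|e_t\|_2^2$.

The states are $s\in\{-1,+1\}$. Action $a$ keeps the state with probability $\frac12\big(1+\frac{g_t(a)}{\gamma v_{t+1}}\big)$, where $0/0=0$, and flips it otherwise. Independently, the reward is $\pm1$ with mean $\theta s\,e_t(a)$. Backward induction gives

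$$Q_t(s,a)=\theta s\,\big(e_t(a)+g_t(a)\big)=\theta s\,q_t(a),\qquad V_t(s)=\theta s\,v_t. \tag{3}$$

Thus Assumption 1 holds. The transitions do not depend on $\theta$, and a uniform initial state stays uniform under both policies.

**MDP-2.** This variant is used for policy learning. Let $\mathcal A=\{-1,+1\}^D$. Write $\bar a$ for the mean of the coordinates and $a\circ a'$ for the coordinatewise product. Fix actions $a^\star_{t,s}$.

At step 1 the reward is zero and the next state is $a^1$. At steps $2,\dots,T$, action $a$ has the effect that $a\circ a^\star_{t,s}$ has in MDP-1, except that $(\overline{a\circ a^\star_{t,s}}-1)/4$ is added to the mean reward.

**Policies.** For the results on factored spaces, let $\pi_b=\mu^{\otimes D}$ and $\pi_e=\pi^{\otimes D}$. Here $\mu$ has full support on $\mathcal A_0$ and $\pi\ne\mu$. We hold $\mu,\pi,K,\gamma,d_{\min}$ fixed and let $D\to\infty$, with $\log T=o(D)$.

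**Metrics.** We call $E_D$ the *critical exponent* if there is $c>0$ such that, for every $\delta\in(0,1)$:

- the minimax error is at least $c$ for all large $D$ when $N\le e^{(1-\delta)E_D}$;
- it tends to zero when $N\ge e^{(1+\delta)E_D}$.

For $u>0$, let $\mathcal B_u=\{\nu:\mathrm{KL}(\nu\|\mu)\le u\}$ and

$$\alpha(u)=\max\big\{\pi(\ell):\ \ell:\mathcal A_0\to\mathbb R,\ \ |\nu(\ell)|\le1\text{ for all }\nu\in\mathcal B_u\big\}.$$

This measures how far one must extrapolate from $\mathcal B_u$ to reach $\pi$. Let $P_K$ be the Chebyshev polynomial, defined by $P_K(\cos x)=\cos Kx$. Set

$$\psi(u)=2\log\big(\gamma P_K(\alpha(u))\big),\qquad u^\star=\sup\{u:\psi(u)>0\},$$

$$\Phi(u)=\int_0^u\frac{dx}{\psi(x)},\qquad u(\tau)=\sup\{u<u^\star:\Phi(u)<\tau\}.$$

Appendix D.1 shows that $0<u(\tau)\le u(\infty)=u^\star\le\mathrm{KL}(\pi\|\mu)$ for $\tau>0$. It also shows that $u^\star=\mathrm{KL}(\pi\|\mu)$ when $\gamma=1$.

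## 6 Results

**Theorem 3.** *For OPE with $\mathcal Q=\mathcal Q_K$, the critical exponent is*

$$E_D=\begin{cases}KT\log(D/T)&\text{if }T/D\to0,\\[2pt] D\,u(\tau)&\text{if }T/D\to\tau\in(0,\infty].\end{cases}$$

*Proof Sketch.* A weight with second moment $e^{Du}$ can use actions whose empirical distribution of sub-actions lies in $\mathcal B_u$. Extrapolating from there to $\pi$ multiplies later squared errors by $e^{\psi(u)}$. Each step therefore uses up $\psi(u)$ of the remaining logarithmic sample budget $Du$, and the budget lasts $D\Phi(u)$ steps. Chebyshev polynomials give admissible sequences that match this schedule. The full proof is in Appendix D.

Thus the sample size is polynomial in $D$ only for bounded horizons. It is exponential in $D$ once $T$ is proportional to $D$, for every $\gamma>0$.

For comparison, take $\mathcal Q=[-1,1]^{\mathcal A}$ and $\rho=\pi_e/\pi_b$. The weight $\rho\,\mathbf 1\{\rho\le e^{D(\mathrm{KL}(\pi\|\mu)+\delta)}\}$ has exponentially small bias and $\ell_1$ norm at most one. By Eq. (2), the exponent $D\,\mathrm{KL}(\pi\|\mu)$ is achievable with no structure. So for $\gamma=1$ and $T\gg D$, interactions of bounded order do not improve the exponent at all.

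**Binary sub-actions.** Let $\mu$ be uniform on $\{-1,+1\}$ and let $\pi$ be the point mass at $+1$. Put

$$I(\lambda)=\tfrac{1+\lambda}2\log(1+\lambda)+\tfrac{1-\lambda}2\log(1-\lambda).$$

Then $\alpha(I(\lambda))=1/\lambda$. For an additive Q-function and $T\gg D$, the threshold is

$$N=e^{(1+o(1))\,D\,I(\gamma)}.$$

This is about $2^{0.71D}$ for $\gamma=0.9$ and about $2^{0.95D}$ for $\gamma=0.99$. For order $K$, replace $\gamma$ by $1/\cosh\big(K^{-1}\operatorname{arccosh}(1/\gamma)\big)$.

In offline policy learning, the structure is imposed on the optimal Q-function $Q^\star$. The error of a learned policy $\hat\pi$ is $\max_s\mathbb E[V_1^\star(s)-V_1^{\hat\pi}(s)]$.

**Theorem 4.** *Consider binary sub-actions, uniform logging, Assumption 2 and $Q_t^\star(s,\cdot)\in\mathcal Q_K$. If $T\to\infty$, the critical exponent of offline policy learning equals that of Theorem 3 for uniform $\mu$ and deterministic $\pi$. The lower bound holds for every Markov logging policy, even if the learner receives $N$ independent transitions from every $(t,s)$.*

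*Proof Sketch.* For the upper bound, we translate the weights of Theorem 3 to every action and act greedily. In MDP-2, the best first action depends on the sign of $\theta$, which the data cannot reveal. The full proof is in Appendix E.

## 7 Conclusion

A single modulus determines the value of action structure for sequential OPE. For factored action spaces, it shows that a decomposed Q-function does not remove the exponential dependence on the number of sub-actions, in either evaluation or learning. Polynomial guarantees need further assumptions, such as the conditions on the dynamics used by Rebello et al. (2023).

These results concern the worst case, and particular MDPs can be much easier. The upper bounds require finitely many well-covered states. The explicit exponents assume identically distributed factors. It remains open whether the factor $\sqrt T$ in Theorem 2 is necessary.

## Appendix A. Derivation of the Dual Form of the Modulus

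Let $U_n(w)$ denote the expression in braces in Eq. (2).

Take an admissible sequence of cost at most $1/n$, and split $q_t=g_t+e_t$ as in MDP-1. For any weights,

$$v_t\le b(w_t)+\pi_b(w_tq_t)\le b(w_t)+\gamma\|w_t\|_1v_{t+1}+\|w_t\|_2\|e_t\|_2 .$$

Multiply by $m_t$, sum over $t$ and apply Cauchy–Schwarz. This gives $v_1\le U_n(w)$, so $\omega(n)\le\inf_w U_n(w)$.

For the converse we use the minimax theorem (Sion, 1958). For a function that is affine in each of two finite-dimensional arguments, a maximum over a compact convex set commutes with an infimum over a convex set.

Let $X$ be the compact convex set of tuples $(q_t,v_t,g_t,e_t)_{t\le T}$ with

$$q_t\in\mathcal Q,\qquad v_t\in[0,1],\qquad |g_t|\le\gamma v_{t+1},\qquad \sum_t\|e_t\|_2^2\le1/n .$$

Here $v_{T+1}=0$, and $g_t,e_t$ are functions on the support of $\pi_b$. For $\lambda_t\ge0$ and functions $z_t$, put

$$F=v_1+\sum_t\Big\{\lambda_t\big(\pi_e(q_t)-v_t\big)+\pi_b\big(z_t(g_t+e_t-q_t)\big)\Big\}.$$

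The infimum of $F$ over $(\lambda,z)$ is $-\infty$ unless $v_t\le\pi_e(q_t)$ and $q_t=g_t+e_t$ on the support, for all $t$. In that case it equals $v_1$, and $(q_t)$ is admissible with cost at most $1/n$. Hence

$$\inf_{\lambda,z}\max_XF=\max_X\inf_{\lambda,z}F\le\omega(n).$$

Let $H(\lambda,z)=\max_{q\in\mathcal Q}\{\lambda\pi_e(q)-\pi_b(zq)\}$. Let $y_1=1$ and $y_t=\gamma\|z_{t-1}\|_1$ for $t\ge2$. Maximising over $q$, $e$, $g$ and then $v$ gives

$$\max_XF=\sum_tH(\lambda_t,z_t)+\Big(\frac1n\sum_t\|z_t\|_2^2\Big)^{1/2}+\sum_t(y_t-\lambda_t)_+ .$$

The function $H$ is 1-Lipschitz in $\lambda$, so raising $\lambda_t$ to $y_t$ cannot increase this expression. By continuity, we may restrict the infimum to $\lambda_t>y_t$.

Set $w_t=z_t/\lambda_t$. Symmetry of $\mathcal Q$ gives $H(\lambda_t,z_t)=\lambda_tb(w_t)$. Induction gives $m_t\le\lambda_t$, since $m_{t+1}\le\gamma\|w_t\|_1\lambda_t=y_{t+1}$. Therefore $\max_XF\ge U_n(w)$, and $\inf_w U_n(w)\le\omega(n)$. ∎

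## Appendix B. Error Guarantees

### B.1 Upper Bound in Theorem 1

For each $(t,s)$, draw in advance an infinite list of independent transitions with actions from $\pi_b$. Generate the trajectories by letting the $i$-th visit to $(t,s)$ use the $i$-th entry. This gives the correct law of the data.

We first analyse the estimator that always uses the first $M$ entries of each list. For it, $\hat V_{t+1}$ is independent of the lists at step $t$.

**Choice of weights.** Fix $\eta>\omega(M)$ and weights with $U_M(w)\le\eta$. Let $t_0$ be the first $t\le T$ with $m_t<\eta$, or $T+1$ if there is none. Reset $w_t=0$ for $t\ge t_0$, so that $\hat V_{t_0}=0$. Define

$$\beta_t=\max_s|\mathbb E\hat V_t(s)-V_t(s)|,\qquad\sigma_t^2=\max_s\operatorname{Var}\hat V_t(s).$$

Then $\beta_{t_0}\le1$, $m_{t_0}\beta_{t_0}\le\eta$ and $\sigma_{t_0}=0$. For $t<t_0$,

$$\mathbb E[\hat V_t(s)\mid\hat V_{t+1}]=\pi_b\big(w_tQ_t(s,\cdot)\big)+\sum_{s'}k(s')\big(\hat V_{t+1}(s')-V_{t+1}(s')\big). \tag{4}$$

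Here $k(s')=\gamma\,\pi_b\big(w_t\,p_t(s'|s,\cdot)\big)$, where $p_t$ is the transition kernel. Thus $\sum_{s'}|k(s')|\le\gamma\|w_t\|_1$.

**Bias.** Eq. (4) gives $m_t\beta_t\le m_tb(w_t)+m_{t+1}\beta_{t+1}$. Hence $m_t\beta_t\le2\eta$ for $t<t_0$. It follows that $\beta_1\le2\eta$, and that $\beta_t\le2$ for all $t\le t_0$.

**Variance.** By Minkowski's inequality, the variance of the right side of Eq. (4) is at most $\gamma^2\|w_t\|_1^2\sigma_{t+1}^2$. For fixed $(r,s')$,

$$\mathbb E\big(r+\gamma\hat V_{t+1}(s')\big)^2\le(2+\beta_{t+1})^2+\sigma_{t+1}^2\le16+\sigma_{t+1}^2 .$$

The law of total variance now gives

$$\sigma_t^2\le\gamma^2\|w_t\|_1^2\sigma_{t+1}^2+\frac{\|w_t\|_2^2}{M}\big(16+\sigma_{t+1}^2\big).$$

Put $Z_t=m_t^2\sigma_t^2/\eta^2$ and $x_t=m_t^2\|w_t\|_2^2/(M\eta^2)$, so that $\sum_tx_t\le1$. We have $\sigma_{t+1}^2\le Z_{t+1}$, because either $m_{t+1}\ge\eta$ or $\sigma_{t+1}=0$. Therefore

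$$16+Z_t\le(1+x_t)(16+Z_{t+1}).$$

This gives $Z_1\le16(e-1)<28$. The mean squared error is at most $\beta_1^2+\sigma_1^2\le32\eta^2$.

**Missing visits.** There are at most $1/d_{\min}$ states. By Chernoff's bound, the probability that some $(t,s)$ has fewer than $n/2$ visits is at most

$$(T/d_{\min})e^{-n/8}\le e^{-n/16}\le6/n .$$

On this event the squared error is $V_1(s)^2$. For a suitable sign, the sequence $(\pm Q_1(s,\cdot)/\sqrt n,0,\dots,0)$ is admissible with cost at most $1/n$. Hence $V_1(s)^2\le n\,\omega(n)^2$.

The total mean squared error is at most $32\eta^2+6\omega(n)^2$. By Eq. (1), $\omega(M)^2\le2\omega(n)^2$. Since $64+6<81$, taking $\eta$ close to $\omega(M)$ proves the bound. If $\omega(n)=0$, then $V_1=0$ and zero weights suffice. ∎

### B.2 Lower Bound in Theorem 1

Take a sequence attaining $\omega(n)$, and consider MDP-1 with $\theta=\pm1/4$.

If $d_{\min}>1/3$, start uniformly on its two states. Otherwise give each of them initial probability $d_{\min}$, and put the rest on an added absorbing state with zero reward. Assumption 2 holds in both cases. The expected number of trajectories on $\{-1,+1\}$ is at most $3n$.

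For $|x|\le1/4$, the KL divergence between $\pm1$ variables with means $x$ and $-x$ is

$$x\log\frac{1+x}{1-x}\le\frac{2x^2}{1-x^2}\le\frac{32}{15}x^2 .$$

The two MDPs differ only in their rewards. By the chain rule, the divergence between the laws of the two datasets is at most

$$3n\cdot\tfrac2{15}\sum_t\|e_t\|_2^2\le\tfrac25 .$$

Pinsker's inequality bounds their total variation distance by $1/2$. By Eq. (3), the two values of $V_1(+1)$ are $\pm\omega(n)/4$. So in one of the two MDPs, any estimator errs by at least $\omega(n)/4$ with probability at least $1/4$. Its root mean squared error is then at least $\omega(n)/8$. ∎

### B.3 State-Dependent Policies

The lower bound in Theorem 2 is the argument of B.2, using the maximising pair of policies at each step.

For the upper bound, set $R_{T+1}=0$ and

$$R_t=\max\Big\{\pi_e(q):\ (\pi_b,\pi_e)\in\mathcal P,\ q\in\mathcal Q,\ \big\|(|q|-\gamma R_{t+1})_+\big\|_2^2\le1/M\Big\}.$$

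The maximisers form an admissible sequence of cost at most $T/M$. By rescaling, $R_1\le\sqrt{2T}\,\omega_{\mathcal P}(n)$.

Fix a pair in $\mathcal P$. Apply the minimax theorem to $\pi_e(q)+\pi_b(w(g+e-q))$, maximised over $q\in\mathcal Q$, $|g|\le\gamma R_{t+1}$ and $\|e\|_2^2\le1/M$. This gives

$$\min_w\Big\{b(w)+\gamma\|w\|_1R_{t+1}+\|w\|_2/\sqrt M\Big\}\le R_t .$$

The minimum is attained because the objective is coercive on the support of $\pi_b$.

At each $(t,s)$, use this weight for the pair found there, and clip $\hat V_t(s)$ to $[-1,1]$. Let $\varepsilon_t$ be the largest root mean squared error at step $t$ when the first $M$ list entries are used. By Eq. (4) and Minkowski's inequality, the root mean squared error at $(t,s)$ is at most

$$b(w)+\gamma\|w\|_1\varepsilon_{t+1}+2\|w\|_2/\sqrt M .$$

By induction, $\varepsilon_t\le2R_t$. Adding the term for missing visits gives a mean squared error of at most $(8T+6)\,\omega_{\mathcal P}(n)^2\le16T\,\omega_{\mathcal P}(n)^2$. ∎

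## Appendix C. Long Horizons

Let $w$ attain $C_+$. Using it at every step gives $m_t=1$ and $b(w)=0$. Eq. (2) and $\omega\le1$ then give the upper bound in Corollary 1.

The Karush–Kuhn–Tucker conditions give $w=f+\zeta$ with $f\in\mathcal L$, $\zeta\ge0$ and $\zeta w=0$. Hence $w=f_+$ and $\pi_e(f)=\pi_b(wf)=C_+\ge1$.

Put $q_t=\eta\big(f+(T-t)C_+\big)$, so that $v_t=\eta(T-t+1)C_+$. The function $(|q_t|-v_{t+1})_+$ is always at most $\eta|f|$. It equals $\eta f_+$ when $T-t\ge\|f\|_\infty$.

So for all sufficiently large $T$, the cost is at most $2\eta^2TC_+$ and $\|q_t\|_\infty\le2\eta TC_+$. Choosing

$$\eta=\min\big\{(2nTC_+)^{-1/2},\ (2TC_+)^{-1}\big\}$$

proves the lower bound. ∎

## Appendix D. The Critical Exponent

Here "exact" refers to $\mathcal L_K$. We prove two statements, for every $\delta\in(0,1)$ and all large $D$.

**(U)** There are exact weights $w_t$ and numbers $\kappa_t\ge\max\{1,\gamma\|w_t\|_1\}$ such that $(\kappa_1\cdots\kappa_{t-1})^2\|w_t\|_2^2\le e^{(1+\delta)E_D}$ for all $t\le T$.

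**(L)** There is an admissible sequence of cost at most $e^{-(1-\delta)E_D}$ whose $v_1$ is a positive constant independent of $\delta$ and $D$.

By Eq. (2), (U) gives $\omega(n)^2\le Te^{(1+\delta)E_D}/n$. Since $\log T=o(E_D)$ and $E_D\to\infty$, these two statements and Theorem 1 prove Theorem 3.

### D.1 Geometry of One Factor

The set $\mathcal B_u$ is compact and convex, and contains a neighbourhood of $\mu$ in the simplex. So $\operatorname{conv}(\mathcal B_u\cup-\mathcal B_u)$ is the unit ball of a norm on $\mathbb R^{\mathcal A_0}$. By duality, $\alpha=\alpha(u)$ is the norm of $\pi$. Comparing total masses, there are $\nu_\pm\in\mathcal B_u$ with

$$\pi=\nu_\alpha,\qquad\text{where}\quad\nu_x=\tfrac{1+x}2\nu_++\tfrac{1-x}2\nu_- . \tag{5}$$

The function $\alpha$ is non-increasing and at least one. By Eq. (5), it equals one exactly when $\pi\in\mathcal B_u$.

Fix $\ell_0$ with $\mu(\ell_0)=0$ and $\pi(\ell_0)=1$. By Pinsker's inequality, $\max_{\nu\in\mathcal B_u}|\nu(\ell_0)|\to0$ as $u\to0$. Hence $\alpha(u)\to\infty$.

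It follows that $0<u^\star\le\mathrm{KL}(\pi\|\mu)$, with equality on the right when $\gamma=1$. On $(0,u^\star)$ the function $1/\psi$ is positive and non-decreasing. So $\Phi$ is finite, continuous and strictly increasing there, and tends to zero at zero. This proves the claims made in Section 5.

### D.2 One Step

We use the following interpolation rule. Let $x\mapsto\nu_x$ be affine. Suppose that $\nu_x$ is a distribution for $|x|\le1$, and that $\nu_\alpha=\pi$ for some $\alpha\ge1$. For $q\in\mathcal L_K$, the map $x\mapsto\nu_x^{\otimes D}(q)$ is a polynomial of degree at most $K$.

Let $1=x_0>\dots>x_K=-1$ be the points with $P_K(x_j)=(-1)^j$. Let $y_j$ be the $j$-th Lagrange basis polynomial for these points, evaluated at $\alpha$. Then $(-1)^jy_j\ge0$. With $\rho_j=\nu_{x_j}^{\otimes D}/\pi_b$, we obtain

$$\pi_e(q)=\sum_{j=0}^Ky_j\,\pi_b(\rho_jq),\qquad\sum_{j=0}^K|y_j|=P_K(\alpha). \tag{6}$$

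**Lemma 1.** *Fix $u,\xi>0$ and let $G=P_K(\alpha(u))$. There is $c>0$ such that the following hold for all large $D$.*

*(i) There is an exact weight with $\|w\|_1\le G(1+e^{-cD})$ and $\|w\|_2^2\le e^{D(u+\xi)}$.*

*(ii) There is $q\in\mathcal L_K$ with*

$$\pi_e(q)=1,\qquad\|q\|_\infty\le\Lambda(u),\qquad\pi_b\{|q|>1/G_D\}\le(D+1)^{|\mathcal A_0|}e^{-Du}.$$

*Here $G_D\to G$, and $\Lambda\ge1$ is a non-increasing function that does not depend on $D$.*

*Proof.* (i) Apply Eq. (6) to the line in Eq. (5), and set

$$w^0=\sum_jy_j\,\rho_j\,\mathbf 1\{\rho_j\le e^{D(u+\xi/2)}\}.$$

Each $\nu_{x_j}$ lies in $\mathcal B_u$. Under $\nu_{x_j}^{\otimes D}$, the variable $\log\rho_j$ is a sum of $D$ bounded independent terms, and its mean is at most $Du$. By Hoeffding's inequality, there is $c>0$ such that

$$|\pi_e(q)-\pi_b(w^0q)|\le Ge^{-2cD}\|q\|_\infty\qquad\text{for all }q\in\mathcal L_K.$$

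We now remove this bias. Choose an orthonormal basis of $L^2(\mu)$ containing the constant function $1$. At each point, the squares of its other elements sum to at most $1/\mu_{\min}$, where $\mu_{\min}$ is the smallest mass of $\mu$. The products with at most $K$ non-constant factors form an orthonormal basis of $\mathcal L_K$. By Cauchy–Schwarz, every $q\in\mathcal L_K$ satisfies

$$\|q\|_\infty\le\Gamma\|q\|_2,\qquad\Gamma^2=(1+D/\mu_{\min})^K .$$

Let $w^1\in\mathcal L_K$ represent the functional $q\mapsto\pi_e(q)-\pi_b(w^0q)$ in $L^2(\pi_b)$. Then $\|w^1\|_\infty\le G\Gamma^2e^{-2cD}\le Ge^{-cD}$ for large $D$.

The weight $w=w^0+w^1$ is exact and has the stated $\ell_1$ norm. Finally,

$$\|w\|_2^2\le\|w\|_1\|w\|_\infty\le4G^2e^{D(u+\xi/2)}\le e^{D(u+\xi)}.$$

(ii) Let $\ell$ attain $\alpha(u)$, and write $\bar\ell(a)=D^{-1}\sum_d\ell(a^d)$. Put $G_D=\pi_e(P_K(\bar\ell))$ and $q=P_K(\bar\ell)/G_D$. Then $q\in\mathcal L_K$, and $G_D\to G\ge1$ by the law of large numbers.

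If the empirical distribution of $(a^1,\dots,a^D)$ lies in $\mathcal B_u$, then $|\bar\ell(a)|\le1$ and so $|q(a)|\le1/G_D$. By the method of types (Cover & Thomas, 2006, Ch. 11), it lies outside $\mathcal B_u$ with $\pi_b$-probability at most $(D+1)^{|\mathcal A_0|}e^{-Du}$.

Let $B(u)$ be the largest $\|\ell\|_\infty$ among the functions feasible in the definition of $\alpha(u)$. It is finite, at least one and non-increasing. Take $\Lambda(u)=2P_K(B(u))$. ∎

### D.3 The Case $T/D\to\tau>0$

For $u<u^\star$ and an integer $J$, put $h=u/J$. Consider a schedule with blocks $j=J,J-1,\dots,1$, in that order. Block $j$ has *level* $jh$ and lasts $\lceil Dh/\psi(jh)\rceil$ steps. The total length $T'$ satisfies

$$\frac{T'}D\to\sum_{j=1}^J\frac h{\psi(jh)} .$$

This sum is at least $\Phi(u)$, and it tends to $\Phi(u)$ as $J\to\infty$. Below, $u$ and $J$ are fixed before $D\to\infty$.

**Proof of (U).** Put $\xi=\delta u(\tau)/4$.

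Suppose first that $u(\tau)=u^\star$. At every step, use Lemma 1(i) with level $u^\star+\xi$ and slack $\xi$. At this level $\gamma G\le1$, so we may take $\kappa_t=1+e^{-cD}$. Since $\log T=o(D)$, the product of all the $\kappa_t$ tends to one. This proves (U).

Otherwise $\Phi(u(\tau))=\tau$. Choose $u$ with $u(\tau)<u<\min\{u^\star,u(\tau)+\xi\}$, and choose $J$ with $h\le\xi$. Since $\Phi(u)>\tau$, we have $T'>T$ for large $D$. Use the first $T$ steps of the schedule.

In block $j$, use Lemma 1(i) with level $jh$ and slack $h$, and take $\kappa_t=e^{\psi(jh)/2}(1+e^{-cD})$. Each block contributes at most $e^{Dh+O(1)}$ to the product of the $\kappa_t^2$. So, for $t$ in block $j$,

$$(\kappa_1\cdots\kappa_{t-1})^2\|w_t\|_2^2\le e^{Dh(J-j+1)+O(1)}\,e^{Dh(j+1)}=e^{D(u+2h)+O(1)}.$$

Since $u+2h<u(\tau)+3\xi$, this proves (U).

**Proof of (L).** Let $u=(1-\delta/2)u(\tau)$. Since $\Phi(u)<\tau$, we can choose $J$ so that $T'<T$ for large $D$. Let $q^{(j)}$ and $G_D^{(j)}$ come from Lemma 1(ii) at level $jh$.

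Set $v_1=1/\Lambda(u(\tau)/2)$. For $t$ in block $j$, set

$$q_t=v_t\,q^{(j)},\qquad v_{t+1}=\frac{v_t}{\gamma G_D^{(j)}} .$$

Let $q_{T'+1}$ be the constant $v_{T'+1}$, and let all later $q_t$ be zero.

Since $\gamma G_D^{(j)}\to e^{\psi(jh)/2}>1$, the $v_t$ decrease, and each block multiplies $v_t^2$ by $e^{-Dh+o(D)}$. In block $J$ we have $\|q_t\|_\infty\le v_1\Lambda(u)\le1$. In later blocks $v_t$ is exponentially small. The sequence is therefore admissible for large $D$.

A step in block $j$ contributes to the cost

$$v_t^2\,\big\|\big(|q^{(j)}|-1/G_D^{(j)}\big)_+\big\|_2^2\le e^{-Dh(J-j)}\,e^{-Djh+o(D)}=e^{-Du+o(D)}.$$

Step $T'+1$ contributes $v_{T'+1}^2\le e^{-Du+o(D)}$. There are $O(D)$ non-zero terms, which proves (L). ∎

### D.4 The Case $T/D\to0$

**Proof of (U).** Let $\lambda=\sqrt{T/D}$ and $\nu_x=\mu+x\lambda(\pi-\mu)$. For large $D$, this is a distribution whenever $|x|\le1$. Also $\nu_{1/\lambda}=\pi$.

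By Eq. (6), the weight $w=\sum_jy_j\rho_j$ is exact, and $\|w\|_1\le P_K(1/\lambda)\le(2/\lambda)^K=:\kappa$. With $\chi^2=\sum(\pi-\mu)^2/\mu$,

$$\|\rho_j\|_2^2\le(1+\lambda^2\chi^2)^D\le e^{T\chi^2}.$$

Use $w$ at every step, with $\kappa_t=\kappa$. Then

$$\kappa^{2(t-1)}\|w\|_2^2\le\kappa^{2T}e^{T\chi^2}=(4D/T)^{KT}e^{T\chi^2}=e^{(1+o(1))E_D}.$$

**Proof of (L).** Take $\ell_0$ from D.1, and put $B=\|\ell_0\|_\infty\ge1$ and $q=\bar\ell_0^{\,K}/\pi_e(\bar\ell_0^{\,K})$. The denominator tends to one, so $|q|\le2|\bar\ell_0|^K$ for large $D$.

Now let $\lambda^2=2B^2E_D/D$, which tends to zero. Hoeffding's inequality gives $\pi_b\{|\bar\ell_0|>\lambda\}\le2e^{-E_D}$. For $t\le T$, set

$$q_t=v_tq,\qquad v_t=(2B^K)^{-1}(2\lambda^K/\gamma)^{t-1}.$$

This sequence is admissible for large $D$. Where $|\bar\ell_0|\le\lambda$, we have $|q_t|\le2\lambda^Kv_t$, and this bound equals $\gamma v_{t+1}$ for $t<T$. The cost is therefore at most

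$$2Te^{-E_D}+(2\lambda^K/\gamma)^{2T}=e^{-(1-o(1))E_D},$$

because $\log(1/\lambda^2)=(1-o(1))\log(D/T)$. ∎

## Appendix E. Offline Policy Learning

Since $T\to\infty$, we have $\log(DT)=o(E_D)$. Replacing $T$ by $T-1$ changes $E_D$ only by a factor $1+o(1)$.

**Upper bound.** Let $N\ge e^{(1+2\delta)E_D}$, and take the weights from (U). Both $\mathcal L_K$ and the uniform distribution are invariant under $a'\mapsto a'\circ a$. So the weight $w_t^a(a')=w_t(a'\circ a)$ has the same norms as $w_t$, and $\pi_b(w_t^aq)=q(a)$ for all $q\in\mathcal L_K$.

We use the median-of-means estimator (Lugosi & Mendelson, 2019). Let $\eta\le1/2$. Given $M\ge C\log(1/\eta)$ independent copies of a variable with variance $\sigma^2$, it is within $C\sigma\sqrt{\log(1/\eta)/M}$ of the mean with probability at least $1-\eta$. Here $C$ is an absolute constant.

Work with the lists of B.1. Let $\hat Q_t(s,a)$ be the median-of-means estimate formed from

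$$w_t^a(a_i)\big(r_i+\gamma\hat V_{t+1}(s_i')\big),\qquad i\le M .$$

Let $\hat V_t(s)$ be $\max_a\hat Q_t(s,a)$ clipped to $[-1,1]$, with $\hat V_{T+1}=0$. Put $\varepsilon_t=\max_{s,a}|\hat Q_t(s,a)-Q_t^\star(s,a)|$, with $\varepsilon_{T+1}=0$.

Given $\hat V_{t+1}$, each term has variance at most $4\|w_t\|_2^2$. As in Eq. (4), its mean is within $\kappa_t\varepsilon_{t+1}$ of $Q_t^\star(s,a)$. Take a union bound over all $(t,s,a)$. With probability at least $1-2^{-D}$,

$$\varepsilon_t\le\kappa_t\varepsilon_{t+1}+O\big(\|w_t\|_2\sqrt{D/M}\big)\qquad\text{for all }t.$$

Since every $\kappa_t\ge1$, (U) gives $\varepsilon_t=O\big(T\sqrt D\,e^{-\delta E_D/2}\big)$. The greedy policy loses at most $2\sum_t\varepsilon_t$, which tends to zero. The failure events, including missing visits, add at most $2T(2^{-D}+e^{-n/16})$ to the expected loss. This also tends to zero.

**Lower bound.** Take the sequence from (L) for horizon $T-1$, and index it by $t=2,\dots,T$. In both D.3 and D.4 it has the form $q_t(a)=f_t(\bar a)$, where $f_t$ is a polynomial of degree at most $K$ and $v_t=f_t(1)$.

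The sup-norm bounds there use only $|\bar\ell|\le\|\ell\|_\infty$, so $|f_t|\le1$ on all of $[-1,1]$. Markov's inequality for polynomials then gives $|f_t'|\le K^2$ on that interval.

Consider MDP-2 with $\theta=\pm1/(4K^2)$ and a uniform initial state. Write $x=\overline{a\circ a^\star_{t,s}}$. Backward induction gives, for $t\ge2$,

$$Q_t^\star(s,a)=\theta s\,f_t(x)+\frac{x-1}4,\qquad V_t^\star(s)=\theta s\,v_t .$$

Indeed, the first expression is non-decreasing in $x$, so $a^\star_{t,s}$ maximises it. At the first step, $Q_1^\star(s,a)=\gamma\theta v_2\,a^1$. All these functions lie in $\mathcal Q_K$. Under uniform logging the state is uniform at every step, so Assumption 2 holds.

Fix any Markov logging policy. If $a^\star_{t,s}$ is drawn uniformly, then $a\circ a^\star_{t,s}$ is uniform. So at each $(t,s)$ we can choose $a^\star_{t,s}$ such that the logged mean of $e_t(a\circ a^\star_{t,s})^2$ is at most $\|e_t\|_2^2$, with the norm taken under the uniform distribution.

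The two MDPs have the same transitions. Their mean rewards lie in $[-3/4,1/4]$ and differ by at most $|e_t|/2$. Bounding KL by $\chi^2$, one transition contributes at most $e_t^2$ to the divergence. With $N$ trajectories, or with $N$ transitions from every $(t,s)$, the total divergence is at most

$$2N\sum_t\|e_t\|_2^2\le2Ne^{-(1-\delta-o(1))E_D}.$$

This tends to zero for $N\le e^{(1-2\delta)E_D}$. In one of the two MDPs, the learned policy then chooses the wrong sign of $a^1$ with probability at least $1/2-o(1)$. Doing so loses at least $2\gamma|\theta|v_2$, a positive constant independent of $\delta$ and $D$. This proves Theorem 4. ∎
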